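# Group-Aware Weighted Bipartite B-Matching with Budget Ceilings: Beyond 3/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-aware weighted bipartite B-matching subject to budget ceilings (GA-WBM-B) matches users to items under degree constraints on both sides, and caps the score that each user can draw from each group of items. Chen et al. introduced the problem and gave a greedy algorithm that obtains 1/3 of the optimum. Local search for submodular objectives obtains almost 1/2, and the natural linear program cannot certify more than 3/4.

We give a deterministic polynomial-time algorithm that obtains a fraction $3/4+1/2600$ of the optimum on every instance, even when per-group degree constraints are added. To our knowledge, a guarantee above 3/4 was previously known only for maximum budgeted allocation, the special case with one group, single-copy items and no degree constraints on users. Our proof uses the fact that all users share one partition of the items. If users may partition the items differently, we show that even the configuration linear program has integrality gap exactly 3/4.

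**Keywords:** Bipartite Graphs, Matchings, Budgeted Allocation, Linear Programming, Approximation Algorithms

## 1. INTRODUCTION

A weighted bipartite B-matching assigns items to users so as to maximise total edge weight, subject to a degree limit at every vertex. In advertising and recommendation, the heaviest matching may give a user many items of the same kind. To encourage diversity, Chen, Chester, Srinivasan, Wu and Thomo [4] proposed GA-WBM-B, in which the items are partitioned into groups and every user has a budget for every group. They proved that the problem is NP-hard and that a greedy algorithm is 3-approximate.

The objective is monotone submodular and the constraints form two matroids. Local search therefore improves the factor 3 to $2+\eta$ for any fixed $\eta>0$ [9]. Linear programming promises more, but it meets a barrier.

For example, take two users with budget 1. Each has a private item of weight 1/2, and they compete for one item of weight 1. Splitting the shared item fractionally gives score 2, whereas every matching scores at most 3/2. So the natural relaxation cannot certify more than 3/4 of the optimum [2].

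For maximum budgeted allocation (MBA), Kalaitzis [7] passed this barrier, obtaining a fraction $3/4+c$ for some constant $c>0$. The gain comes from steering light items towards users who miss out on a heavy one. In GA-WBM-B, such a user may be unable to accept the light items, because its degree limit is shared with its other groups. Spare capacity must appear at *both* ends of an edge at the same time.

We arrange this by first computing an integral solution for doubled capacities, in which each edge copy competes with at most one other copy at each end. Competition at an item stays inside a group, while competition at a user crosses groups. The two can therefore be resolved with independent randomness.

This paper makes the following contributions:

- We adapt the slot rounding of [8, 11] to GA-WBM-B. It retains 3/4 of the fractional score, and an exact identity describes its surplus over 3/4 (Section 3).
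- We introduce *plans*, which are structured solutions for doubled capacities, and show how to turn a plan into a feasible matching (Section 4).
- We combine the two roundings with a polynomial-size linear program. This gives our main result, a deterministic algorithm that obtains $3/4+1/2600$ of the optimum and is thus 1.3327-approximate (Theorem 4, Section 5).
- We show that with user-specific partitions, neither our relaxation nor the configuration linear program can certify more than 3/4 (Section 5.4).

## 2. DEFINITIONS AND PRELIMINARIES

Let $G=((U,V),E,W)$ be a bipartite graph with users $U$, items $V$, edges $E\subseteq U\times V$ and positive weights $W$. All numerical input is rational. We write $y^+=\max\{y,0\}$, $x(S)=\sum_{e\in S}x_e$, and $|I|$ for the length of an interval $I$.

### 2.1 Group-aware matchings

We allow both kinds of group constraint from [4] at once.

**GA-WBM-B, with optional group degree constraints**
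The input is $G$, degree limits $B:U\cup V\to\mathbb N$, a partition $\mathcal V=\langle\mathcal V_1,\dots,\mathcal V_k\rangle$ of $V$, budgets $C(u,\mathcal V_i)\ge0$, and limits $D(u,\mathcal V_i)\in\mathbb N$. A set $E'\subseteq E$ is *feasible* if it has at most $B(y)$ edges at each vertex $y$ and at most $D(u,\mathcal V_i)$ edges between each $u$ and $\mathcal V_i$. The task is to find a feasible set maximising the score
$$\sum_{u,\mathcal V_i}\min\Big\{C(u,\mathcal V_i),\sum_{(u,v)\in E',\,v\in\mathcal V_i}W(u,v)\Big\}.$$

Setting $D(u,\mathcal V_i)=B(u)$ gives the problem of [4]. We denote the optimal score by OPT.

We call a pair $a=(u,\mathcal V_i)$ an *account* of user $u$ in group $\mathcal V_i$. It has budget $C_a$, limit $D_a$ and edge set $E_a$. We discard accounts with $C_a=0$, $D_a=0$ or $E_a=\emptyset$, together with their edges. We may also assume that all degree limits are at most $|E|$.

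For $e\in E_a$, put $w_e=\min\{1,W(e)/C_a\}$. The score of $E'$ is then
$$\sum_a C_a\min\{1,w(E'\cap E_a)\}.$$
Each $E_a$ is kept in a fixed order of non-increasing weight.

### 2.2 Flows and capped slots

We use two classical facts about network flows.

**THEOREM 1** (see [10]). *Consider an acyclic network with a source and a sink, in which the arcs leaving the source have finite capacity.*

1. *If all finite capacities are integers and the arcs have rational profits, then a maximum-profit flow that is integral can be found in polynomial time. It decomposes into unit paths.*
2. *Given supplies at a set of nodes can be routed to the sink if and only if the total supply of every subset $Q$ is at most the maximum flow value from $Q$ to the sink.*

To express a budget by linear profits, we divide it among *slots*. An edge placed in a slot earns its weight, truncated at the slot's *cap*. A *profile* is a non-increasing, right-continuous function $q:[0,\infty)\to[0,1]$ with finitely many steps and bounded support. Its slots are the integers $\ell\ge0$ with $q(\ell)>0$.

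**LEMMA 1.** *For a profile $q$ and $\gamma>0$, one can compute caps $c_\ell\ge0$ for its slots such that $\sum_\ell c_\ell\le\gamma$ and*
$$\sum_\ell\int_\ell^{\ell+1}\min\{q(\tau),c_\ell\}\,d\tau=\int_0^1\min\Big\{\gamma,\sum_\ell q(\ell+\theta)\Big\}\,d\theta .$$

PROOF. As $\theta$ ranges over $[0,1)$, the vectors $(q(\ell+\theta))_\ell$ form a finite chain in the coordinatewise order. Add the zero vector and join consecutive vectors by segments. The resulting path is again a chain. Let $c$ be its point with coordinate sum $\min\{\gamma,\sum_\ell q(\ell)\}$.

For each $\theta$, the vectors $c$ and $(q(\ell+\theta))_\ell$ are comparable. Hence
$$\sum_\ell\min\{q(\ell+\theta),c_\ell\}=\min\Big\{\gamma,\sum_\ell q(\ell+\theta)\Big\}.$$
Integrating over $\theta$ proves the claim. □

## 3. GA-WBM-B + SLOT ROUNDING

This section gives the natural relaxation (Section 3.1) and our first rounding (Section 3.2). Sorted slots are due to Shmoys and Tardos [11], and Kalaitzis et al. [8] analysed them for MBA using truncated weights.

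### 3.1 A Linear Program for GA-WBM-B

Let $E(y)$ be the set of edges at vertex $y$. The natural relaxation is
$$\begin{aligned}\max\quad&\textstyle\sum_aC_a\mu_a\\ \text{s.t.}\quad&\textstyle\mu_a=\sum_{e\in E_a}w_ex_e\le1,\quad x(E_a)\le D_a&&\forall a,\\&x(E(y))\le B(y)&&\forall y\in U\cup V,\\&0\le x_e\le1&&\forall e\in E.\end{aligned}\tag{1}$$

Every feasible set $E'$ gives a solution whose value is its score. Scan the edges of $E'\cap E_a$ in order, and give each the largest $x_e\le1$ that keeps $\mu_a\le1$. Set $x_e=0$ outside $E'$. We call this the *canonical vector* of $E'$. The first scanned edge of each account receives $x_e=1$, because $w_e\le1$.

### 3.2 A Slot Algorithm for GA-WBM-B

Fix a solution $x$ of (1) and an account $a$. We omit the subscript $a$ when it is clear. Starting at 0, lay out consecutive half-open intervals $I_e$ of lengths $x_e$, following the order of $E_a$. Let the profile $q$ equal $w_e$ on $I_e$ and 0 beyond these intervals. Define
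$$X(\theta)=\sum_{\ell\ge0}q(\ell+\theta),\qquad F=\int_0^1\min\{1,X(\theta)\}\,d\theta .$$

The algorithm SLOT-B computes caps $c_{a,\ell}$ from Lemma 1 with $\gamma=1$. It then builds the network
$$\text{source}\xrightarrow{B(v)}v\xrightarrow{1}e\xrightarrow{1}(a,\ell)\xrightarrow{1}a\xrightarrow{D_a}u\xrightarrow{B(u)}\text{sink},$$
for all $e=(u,v)\in E_a$ and all slots $\ell$ of $a$. The labels are capacities. The arc $e\to(a,\ell)$ has profit $C_a\min\{w_e,c_{a,\ell}\}$, and all other profits are zero. SLOT-B returns the edges used by an integral maximum-profit flow.

**LEMMA 2.** *SLOT-B returns a feasible set of score at least $\sum_aC_aF_a$.*

PROOF. The capacities enforce feasibility. The profit earned at $a$ is at most $C_a\sum_\ell c_{a,\ell}\le C_a$. It is also at most $C_aw(E'\cap E_a)$, where $E'$ is the returned set. So the score is at least the profit.

Sending $|I_e\cap[\ell,\ell+1)|$ units through $e$ and $(a,\ell)$ gives a feasible fractional flow. By Lemma 1, its profit is $\sum_aC_aF_a$. Now apply Theorem 1. □

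We next determine by how much $F$ exceeds $3\mu/4$. On $[0,1)$, the function $X$ is non-increasing and has mean $\mu\le1$. Thus $\{\theta\in[0,1):X(\theta)>1\}=[0,s)$ for some $s\in[0,1)$. Put
$$\varepsilon=1-\mu,\qquad\delta=\frac\mu2-s,\qquad\alpha=\int_0^s(1-q),\qquad Y(\theta)=\sum_{\ell\ge0}q(s+\ell+\theta).$$
The function $Y$ is non-increasing, and its mean on $[0,1)$ is
$$M=\int_s^\infty q=\mu-s+\alpha .$$
Therefore $\Gamma(\tau)=\int_0^\tau(Y-M)$ is concave on $[0,1]$ and vanishes at both ends. Let $\Delta=\Gamma(1-s)$. The quantities $\varepsilon$, $\alpha$ and $\Delta$ are non-negative.

**LEMMA 3.** *For every account,*
$$F=\frac{3\mu}4+\frac{\mu\varepsilon}4+\delta^2+(1-s)\alpha+\Delta .\tag{2}$$

PROOF. Since $X(s+\theta)=Y(\theta)$, we have
$$F=s+\int_0^{1-s}Y=s+(1-s)M+\Delta=\mu-s\mu+s^2+(1-s)\alpha+\Delta .$$
Finally, $\mu-s\mu+s^2=\mu-\mu^2/4+\delta^2=3\mu/4+\mu\varepsilon/4+\delta^2$. □

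This already extends the guarantee known for MBA [3, 12].

**THEOREM 2.** *If $w_e\le\beta\le1$ for all edges, then SLOT-B retains a fraction $1-\beta/4$ of the value of $x$. In particular, it always retains 3/4.*

PROOF. Here $\alpha\ge(1-\beta)s$, so
$$\mu-F\le s\mu-s^2-(1-\beta)s(1-s)=\beta s(1-s)-s\varepsilon\le\beta s(\mu-s)\le\beta\mu/4 .$$
Apply Lemma 2. □

Identity (2) identifies the accounts on which 3/4 is nearly tight. They are almost full, they hold about half a unit of edges of weight close to 1, and their remaining edges have almost constant weight within each shifted slot $[s+\ell,s+\ell+1)$. Our second rounding is designed for these accounts.

## 4. GA-WBM-B + DOUBLED CAPACITIES

We define plans (Section 4.1) and show how to extract a feasible set from a plan (Section 4.2).

### 4.1 Problem Formulation

A plan offers each account two alternatives: a single *lead* edge or a set of *tail* edges.

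**DEFINITION 1 (PLAN).** *A plan is a collection of tokens. Each token is a copy of an edge and is marked as a lead or a tail. An edge may have a token of each kind. A token on edge $e$ has a value in $[0,w_e]$. We require the following.*

1. *Each account $a$ has at most one lead. It has at most $D_a$ tails, which lie on distinct edges and have total value at most 1.*
2. *Each item $v$ is incident to at most $2B(v)$ tokens.*
3. *The tokens of each user $u$ are partitioned into at most $B(u)$ cells of size at most two. A cell of size two holds either a lead and a tail of the same account, or two tails of different accounts.*

*If account $a$ has lead value $L_a$ (zero if it has no lead) and total tail value $T_a$, then the worth of the plan is*
$$\sum_aC_a\Big(\frac12L_a+\frac9{32}T_a\Big).$$

An account with $L_a=T_a=1$ contributes $25/32>3/4$ of its budget.

### 4.2 A Selection Algorithm for Plans

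Partition the tokens at each item $v$ arbitrarily into at most $B(v)$ cells of size at most two. Tokens sharing a cell are *mates*. Each token has at most one *item mate* and at most one *user mate*. The mate graph is a union of two matchings, so it has a proper 2-colouring, which we fix.

Every account will be *on* or *off*. A lead is *active* when its account is on, and a tail is *active* when its account is off.

Two accounts are *rivals* if their leads are item mates. If the lead of $b$ is the item mate of a tail of $a$, then $a$ is the *parent* of $b$; we allow $a=b$. An account has at most one rival or parent, and never both. Rivals and parents lie in the account's own group.

We use two distributions on states.

- **Independent states.** For each pair of rivals, a fair coin decides which is on and which is off. Every other account uses its own fair coin.
- **Inherited states.** In each pair of rivals, set one on and the other off. An account whose chain of parents ends at a member of such a pair takes that member's state. Set all remaining accounts off. Then toss one fair coin for each group, and on heads reverse all states in that group.

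All coins are independent. Under either distribution, each account is on with probability 1/2, rivals have opposite states, and different groups are independent. Under inherited states, every account that has a parent agrees with it.

**Algorithm 1: SELECT**

```
Input:  a plan
Output: a feasible edge set
1  Form the item cells and 2-colour the mate graph
2  By a fair coin, choose one colour; its tokens are "favoured"
3  By a fair coin, choose independent or inherited states; sample them
4  Select every active lead
5  Select every active tail for which
       (i) no mate is active, or
      (ii) the tail is favoured and no mate is an active lead
6  return the edges of the selected tokens
```

**THEOREM 3.** *Given a plan, a feasible set whose score is at least the worth of the plan can be found in deterministic polynomial time.*

PROOF. *Feasibility.* We check that two mates are never both selected. Two leads that are mates belong to rivals, so only one is active. A tail whose mate is an active lead fails both (i) and (ii). Two active tails that are mates both fail (i), and only one of them is favoured.

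Each cell thus contributes at most one edge, so all limits $B$ are respected. An account receives either its lead or some of its tails, so its limit $D_a\ge1$ is respected too. Its selected tokens lie on distinct edges and have total value at most 1. Its score is therefore at least $C_a$ times that total value.

*Selection probabilities.* A lead is selected with probability 1/2. Now fix a tail of account $a$ and condition on $a$ being off. The two distributions remain equally likely.

Fix one of the distributions, and regard an absent mate as inactive. The user mate is absent, or is the lead of $a$, or is a tail of another account of the same user. In the first two cases it is inactive. In the third case it lies in a *different group*. So it is inactive with probability at least 1/2, independently of the favoured colour and of all states in the group of $a$.

Let $\pi$ be the conditional probability that the item mate is inactive. There are two cases.

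*Case 1: the item mate is absent or is a tail.* No mate is an active lead. Our tail is selected if it is favoured or if both mates are inactive, which has probability at least $1/2+\pi/4$.

The item mate, if present, belongs to another account, since the tails of $a$ lie on distinct edges. Under independent states, that account is either independent of $a$, or is its rival and hence on. Thus $\pi\ge1/2$. Under inherited states we use only $\pi\ge0$. The average probability is at least
$$\frac12\Big(\frac58+\frac12\Big)=\frac9{16}.$$

*Case 2: the item mate is the lead of an account $b$.* Our tail is selected if this lead is inactive and, in addition, the tail is favoured or its user mate is inactive. This has probability at least $3\pi/4$.

Here $a$ is the parent of $b$, so $b$ has no rival. Under independent states, either $b=a$ or $b$ is independent of $a$, and so $\pi\ge1/2$. Under inherited states, $\pi=1$. The average probability is at least
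$$\frac12\Big(\frac38+\frac34\Big)=\frac9{16}.$$

Removing the conditioning, every tail is selected with probability at least 9/32. So the expected total value of the selected tokens, weighted by the budgets $C_a$, is at least the worth of the plan.

*Derandomisation.* Whether a token is selected depends on at most eight coins: the two initial coins and at most three state coins for each distribution. Conditional expectations of the weighted total value can therefore be computed in polynomial time. Fix the coins one at a time without decreasing this expectation. □

## 5. GA-WBM-B BEYOND 3/4

We strengthen the relaxation (Section 5.1), convert its solution into a plan (Section 5.2), and combine the two roundings (Section 5.3). Section 5.4 examines the role of the common partition.

### 5.1 A Stronger Linear Program for GA-WBM-B

Let $a$ be an account of user $u$, with ordered edges $e_1,\dots,e_n$. For every $j\in\{0,\dots,n\}$, we introduce variables $t^{a,j}\in[0,1]$ and $z^{a,j}\in\mathbb R^{E_a}$. The first indicates that one of the $j$ heaviest edges is used. The second describes what $a$ receives otherwise. Omitting superscripts, we require
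$$t\le\sum_{i\le j}x_{e_i},\qquad z_{e_i}=0\ \ (i\le j),\qquad 0\le z_e\le x_e\ \ (e\in E_a),\tag{3}$$
$$z_e\le1-t\ \ (e\in E_a),\qquad z(E_a)\le(1-t)D_a,\qquad\sum_{e\in E_a}w_ez_e\ge\mu_a-t,\tag{4}$$
$$z(E_a)+\sum_{b\ne a}(\mu_b-t)^+\le(1-t)B(u).\tag{5}$$
The sum in (5) is over the other accounts of $u$. Each positive part can be expressed with one auxiliary variable. Adding (3)–(5) to (1) gives a linear program of polynomial size, which we call $\mathrm{LP}^*$.

**LEMMA 4.** *The optimum of $\mathrm{LP}^*$ is at least OPT.*

PROOF. Let $x$ be the canonical vector of a feasible set $E'$, and fix $a$ and $j$.

If $E'$ contains one of $e_1,\dots,e_j$, take $t=1$ and $z=0$. The first such edge has $x_e=1$, so (3) holds. Constraints (4) and (5) hold because every $\mu_b$ is at most 1.

Otherwise take $t=0$ and $z=x$ on $E_a$. Then (3) and (4) are immediate. Constraint (5) follows from $\mu_b\le x(E_b)$ and the degree constraint at $u$. □

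### 5.2 From the Linear Program to a Plan

Fix an optimal solution of $\mathrm{LP}^*$ and use the notation of Section 3.2. Call an account *critical* if $F<0.77\mu$.

For a critical account, (2) gives $\mu\varepsilon/4+\delta^2<\mu/50$. Hence
$$\varepsilon<0.08,\qquad|\delta|<0.15,\qquad0.3<s<0.65.\tag{6}$$
Since $s>0$, we have $X(0)>1$. This forces $q(1)>0$, so $x(E_a)>1$.

Let $K_u$ be the set of critical accounts of $u$, and put $N_u=B(u)-|K_u|$. The degree constraint at $u$ shows that $N_u\ge0$. For an edge $e$ of a critical account, let $\bar x_e=|I_e\cap[s,\infty)|$.

The next lemma uses the new constraints to nearly double the part of the profile beyond $s$.

**LEMMA 5.** *For every $a\in K_u$, there is a vector $r$ on $E_a$ with $0\le r_e\le\min\{1,2\bar x_e\}$ and $r(E_a)\le D_a$ such that*
$$r(E_a)\le N_u+1+2\sum_{b\in K_u\setminus\{a\}}\varepsilon_b,\tag{7}$$
$$\sum_{e\in E_a}w_er_e\ge1-2(-\delta)^+-2\varepsilon .\tag{8}$$

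PROOF. Since $s<1<x(E_a)$, the point $s$ lies in some interval $I_{e_j}$. Let $\varphi$ be the fraction of this interval that lies to the left of $s$, and put
$$(t,z)=(1-\varphi)(t^{a,j-1},z^{a,j-1})+\varphi\,(t^{a,j},z^{a,j}).$$
By (3), we have $t\le s<1$ and $0\le z\le\bar x$. Constraints (4) and (5) are convex, so they hold for $(t,z)$.

Let $\lambda=\min\{2,1/(1-t)\}$ and $r=\lambda z$. Then $r_e\le2\bar x_e$, and (4) gives $r_e\le1$ and $r(E_a)\le D_a$.

In (5), keep only the critical accounts $b$, and use $(\mu_b-t)^+\ge1-t-\varepsilon_b$. This gives
$$z(E_a)\le(1-t)(N_u+1)+\sum_{b\in K_u\setminus\{a\}}\varepsilon_b .$$
Multiplying by $\lambda$ proves (7). Finally,
$$\sum_ew_er_e\ge\lambda(1-t)-\lambda\varepsilon\ge\min\{1,2(1-s)\}-2\varepsilon .$$
Since $2(1-s)=1+\varepsilon+2\delta$, inequality (8) follows. □

For each critical account $a$, apply Lemma 1 to the shifted profile $\tau\mapsto q(s+\tau)$ with $\gamma=1/2$. Call the resulting caps $d_{a,\ell}$. Each of these slots will hold up to two tails.

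The algorithm PLAN-B builds the following acyclic network. It has the listed arcs for all items $v$, users $u$, accounts $a\in K_u$, edges $e=(u,v)\in E_a$ and slots $\ell$ of the shifted profile of $a$.

| Arc | Capacity | Profit |
|---|---|---|
| source $\to v$ | $2B(v)$ | 0 |
| $v\to\mathrm{seat}_a$ (one arc for each $e$) | $\infty$ | $\frac12C_aw_e$ |
| $v\to e$ | 1 | 0 |
| $e\to(a,\ell)$ | $\infty$ | $\frac9{32}C_a\min\{w_e,d_{a,\ell}\}$ |
| $(a,\ell)\to a^{\rm in}$ | 2 | 0 |
| $a^{\rm in}\to a^{\rm out}$ | $D_a$ | 0 |
| $a^{\rm out}\to$ sink | 1 | 0 |
| $a^{\rm out}\to\mathrm{seat}_b$, for $b\in K_u\setminus\{a\}$ | $\infty$ | 0 |
| $a^{\rm out}\to\mathrm{pool}_u$ | $N_u$ | 0 |
| $\mathrm{seat}_a\to$ sink | 1 | 0 |
| $\mathrm{pool}_u\to$ sink | $2N_u$ | 0 |

It computes an integral maximum-profit flow and converts it into a plan as follows.

**LEMMA 6.** *An integral flow in this network yields a plan whose worth equals the profit of the flow.*

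PROOF. Decompose the flow into unit paths. A path using the arc $v\to\mathrm{seat}_a$ of edge $e$ gives a lead on $e$ of value $w_e$. A path using $e\to(a,\ell)$ gives a tail on $e$ of value $\min\{w_e,d_{a,\ell}\}$. The worth then equals the profit. Conditions 1 and 2 of Definition 1 follow from the capacities and from $2\sum_\ell d_{a,\ell}\le1$.

For condition 3, give each $a\in K_u$ one cell. It holds the token using $a^{\rm out}\to$ sink and the token using $\mathrm{seat}_a\to$ sink, where these exist. The first is a tail of $a$. The second is the lead of $a$ or a tail of another account.

At most $2N_u$ tails pass through $\mathrm{pool}_u$, and at most $N_u$ of them come from any one account. List them account by account. For $1\le i\le N_u$, put the tokens at positions $i$ and $i+N_u$, where these exist, into one cell. Two such tokens belong to different accounts. In total we use at most $|K_u|+N_u=B(u)$ cells. □

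For a critical account, define
$$P=\frac{25}{32}-\frac{25}{16}\big(\varepsilon+|\delta|+\alpha\big)-2\Delta .\tag{9}$$
For every other account, put $P=0$.

**LEMMA 7.** *PLAN-B returns a plan of worth at least $\sum_aC_aP_a$.*

PROOF. By Theorem 1 and Lemma 6, it suffices to exhibit a fractional flow with at least this profit.

*The flow into an account.* For a critical account, put $h=\min\{s,1/2-\varepsilon\}$, which is positive by (6). Take $r$ from Lemma 5. For each $e=(u,v)\in E_a$, send $2|I_e\cap[0,h)|$ units along $v\to\mathrm{seat}_a$ and $r_e$ units along $v\to e$. Divide the latter among the slots by sending
$$\frac{r_e}{\bar x_e}\,\big|I_e\cap[s+\ell,s+\ell+1)\big|$$
units to $(a,\ell)$. Nothing is sent if $\bar x_e=0$.

Since $h\le s$ and $r_e\le2\bar x_e$, edge $e$ draws at most $2x_e$ units from $v$. So the item capacities hold. Each slot receives at most 2 units. Lemma 5 gives $r_e\le1$ and $r(E_a)\le D_a$. The node $\mathrm{seat}_a$ receives $2h_a$ units and forwards them to the sink. This leaves it with residual capacity $1-2h_a\ge2\varepsilon_a$.

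*The flow out of the accounts.* We must still route $R_a=r(E_a)$ units from each $a^{\rm out}$ to the sink. We verify the condition of Theorem 1(2) for each user $u$ and each non-empty $Q\subseteq K_u$.

If $Q=\{a\}$, the available capacity is $1+N_u+\sum_{b\in K_u\setminus\{a\}}(1-2h_b)$. This is at least $R_a$ by (7).

If $|Q|\ge2$, the available capacity is $|Q|+2N_u+\sum_{b\in K_u}(1-2h_b)$. Every $b\in K_u$ satisfies both $R_b+2h_b\le2x(E_b)$ and $1+2h_b\le2\le2x(E_b)$. Therefore
$$\sum_{b\in Q}(R_b+2h_b)+\sum_{b\in K_u\setminus Q}(1+2h_b)\le2B(u)=2N_u+2|K_u| .$$
Rearranging shows that $\sum_{b\in Q}R_b$ is at most the available capacity.

*The profit.* Fix a critical account and divide its profit by $C_a$. Since $s=1/2-\varepsilon/2-\delta$, its lead arcs earn
$$\int_0^hq\ \ge\ h-\alpha\ \ge\ \frac12-\varepsilon-\delta^+-\alpha .\tag{10}$$

Since $r_e/\bar x_e\le2$, the caps reduce the tail weight $\sum_ew_er_e$ by at most
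$$2\sum_\ell\int_{s+\ell}^{s+\ell+1}(q-d_{a,\ell})^+=2\int_0^1\Big(Y-\frac12\Big)^+ ,$$
where the equality follows from Lemma 1.

We bound the last integral. As $Y$ is non-increasing, $\int_0^1(Y-M)^+=\max\Gamma$. Concavity, together with $\Gamma(0)=\Gamma(1)=0$ and (6), gives
$$\Delta=\Gamma(1-s)\ge\min\{s,1-s\}\max\Gamma\ge0.3\max\Gamma .$$
Also, $M-1/2=\delta-\varepsilon/2+\alpha\le\delta^++\alpha$. Thus
$$\int_0^1\Big(Y-\frac12\Big)^+\le\delta^++\alpha+\frac{10}3\Delta .$$
By (8), the tail arcs earn at least
$$\frac9{32}\Big(1-2\varepsilon-2|\delta|-2\alpha-\frac{20}3\Delta\Big).\tag{11}$$
The bounds (10) and (11) sum to at least $P$. □

### 5.3 A Combined Algorithm for GA-WBM-B

Each quantity that reduces (9) increases (2). We therefore run both roundings.

**Algorithm 2: ROUND-B**

```
Input:  an instance of GA-WBM-B, with optional limits D
Output: a feasible edge set
1  Compute an optimal solution of LP*, with edge variables x
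2  E1 = SLOT-B(x)
3  E2 = SELECT(PLAN-B(x)), derandomised as in Theorem 3
4  return whichever of E1 and E2 has the higher score
```

**THEOREM 4.** *ROUND-B is deterministic and runs in polynomial time. On every instance of GA-WBM-B, with or without group degree constraints, it returns a feasible set of score at least*
$$\Big(\frac34+\frac1{2600}\Big)\mathrm{OPT}.$$
*The same bound holds with the optimum of $\mathrm{LP}^*$ in place of OPT.*

PROOF. The algorithm solves one linear program and two flow problems, all of polynomial size, and applies Theorem 3. The profiles have $O(|E|)$ rational breakpoints in total, so the caps and the critical accounts can be computed in polynomial time.

By Lemma 2, Lemma 7 and Theorem 3, the returned score is at least
$$\frac1{40}\sum_aC_a(39F_a+P_a).$$
By Lemma 4, it suffices to prove that every account satisfies
$$39F+P\ge\Big(30+\frac1{65}\Big)\mu .\tag{12}$$

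If the account is not critical, then $39F+P\ge39\cdot0.77\mu=30.03\mu$, which implies (12).

If it is critical, then (2) and (9) give
$$\begin{aligned}39F+P={}&\frac{117}4\mu+\frac{25}{32}+\Big(39\delta^2-\frac{25}{16}|\delta|\Big)\\&+\Big(\frac{39\mu}4-\frac{25}{16}\Big)\varepsilon+\Big(39(1-s)-\frac{25}{16}\Big)\alpha+37\Delta .\end{aligned}$$
By (6), all three terms on the second line are non-negative. Completing the square gives
$$39\delta^2-\frac{25}{16}|\delta|\ge-\frac{625}{39936}.$$
Moreover,
$$\frac{25}{32}-\frac{625}{39936}=\frac34+\frac{623}{39936}>\frac34+\frac1{65}.$$
Since $\mu\le1$, inequality (12) follows. □

### 5.4 The Role of the Common Partition

Theorem 3 uses the fact that different accounts of one user lie in different groups, and that different groups share no items. Suppose instead that each user may have its own partition of $V$.

The *configuration LP* chooses, for each user, a distribution over the sets of its edges that satisfy that user's limits. It requires each item $v$ to have expected degree at most $B(v)$, and it maximises the expected score. Applying the construction of Lemma 4 to each set and averaging gives a solution of $\mathrm{LP}^*$ with the same value. So the configuration LP is at least as tight as $\mathrm{LP}^*$.

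**THEOREM 5.** *If users may have different partitions of the items, then the infimum of the ratio of OPT to the optimum of the configuration LP is exactly 3/4. The same holds for $\mathrm{LP}^*$.*

PROOF. Section 3 does not use the common partition, and both relaxations are at least as tight as (1). So Theorem 2 gives the lower bound.

For the upper bound, take two items $p_1,p_2$ of weight 1 and two disjoint sets $S_1,S_2$, each of $n$ items of weight $1/n$. Two users $u,u'$ are adjacent to all items. All budgets and item limits are 1, and all limits on users and accounts are $n+1$.

- The groups of $u$ are $\{p_1\}\cup S_1$ and $\{p_2\}\cup S_2$.
- The groups of $u'$ are $\{p_1\}\cup S_2$ and $\{p_2\}\cup S_1$.

Let each user take one of the *other* user's two groups, each with probability 1/2. Either choice fills both of its budgets, and every item has expected degree 1. So the configuration LP has value 4.

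Now consider a feasible set. If $p_1$ or $p_2$ is unmatched, the matched weight is at most 3. If one user has both, the score is at most $2+(n+1)/n$. If each user has one, the two remaining accounts can earn only from the same set $S_i$, so the score is at most 3. Hence $\mathrm{OPT}\le3+1/n$, and we let $n\to\infty$. □

## 6. RELATED WORK

Chen et al. [4] introduced group-aware matching. They solved the variant with group degree constraints exactly and gave the 3-approximation for budget ceilings. Among general techniques, the local search of Lee, Sviridenko and Vondrák [9] obtains a fraction arbitrarily close to 1/2 for monotone submodular objectives over two matroids. Feige's rounding [5] for welfare maximisation with fractionally subadditive utilities retains $1-1/e$ of the configuration LP. Both fractions are below 3/4.

MBA is the special case with $k=1$, $B(v)=1$ and no user limits. Andelman and Mansour [2] gave an integrality gap example of ratio 3/4 for its natural relaxation. Chakrabarty and Goel [3] and Srinivasan [12] matched this ratio, and obtained $1-\beta/4$ when weights are at most a fraction $\beta$ of the budgets. Alaei et al. [1] obtained the same guarantee with additional capacity constraints on sets of items. Theorem 2 belongs to this line of work, and its method is adapted from [8, 11].

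Kalaitzis et al. [8] exceeded 3/4 for two special cases of MBA, and Kalaitzis [7] did so for all of MBA. Both works use the configuration LP. We take from them the strategy of pairing slot rounding with a second algorithm, and the observation that hard solutions spend about half of each budget on heavy items. Choosing bundles at random and then resolving conflicts follows Feige and Vondrák [6]. What we add is the plan structure, its rounding under degree constraints on both sides, and the compact relaxation that supplies it. We do not claim a numerical improvement on the constant of [7] for MBA itself.

Hardness results for MBA carry over to GA-WBM-B. It is NP-hard to guarantee any constant fraction above 15/16 [3]. Under the Unique Games Conjecture, Viswanathan [13] lowers this threshold to 227/243.

## 7. CONCLUSIONS

We improved the approximation factor for GA-WBM-B from the 3 of Chen et al. to less than 1.3327, which is below the factor 4/3 at which the natural relaxation stops. The algorithm is deterministic, respects every degree constraint exactly, and also accommodates group degree constraints. The margin over 3/4 is small, and we have not evaluated the algorithm experimentally. It remains open to enlarge this margin, and to decide whether stronger relaxations can pass 3/4 when users partition the items differently.
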